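# A SHORT PROOF OF BALL CONVERGENCE FOR THREE JARRATT-TYPE METHODS UNDER ω-CONDITIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the local convergence theorem of Argyros and George for a three-step Jarratt-type method in Banach spaces. We keep their hypotheses, namely an invertible derivative at the solution and ω-conditions on the first derivative. We obtain their radius, error bounds and uniqueness set. One inequality controls every substep, and the only derivatives inverted are the one at the solution and those used by the method. The argument also covers their two companion methods, after a necessary correction of a misprint in the last one.

**KEYWORDS:** Jarratt-type methods; Banach space; convergence ball; ω-conditions.

**AMS Subject Classification:** Primary 65J15; Secondary 47J25.

## 1. Introduction

This note concerns three iterations, written with $A_n=F'(x_n)$ and $B_n=F'(y_n)$ for $n=0,1,2,\ldots$. The first two come from [7]:

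$$
\begin{aligned}
y_n&=x_n-\tfrac23A_n^{-1}F(x_n),\\
z_n&=x_n-\left[-\tfrac12I+\tfrac98B_n^{-1}A_n+\tfrac38A_n^{-1}B_n\right]A_n^{-1}F(x_n),\\
x_{n+1}&=z_n-\left[-\tfrac94I+\tfrac{15}8B_n^{-1}A_n+\tfrac{11}8A_n^{-1}B_n\right]B_n^{-1}F(z_n)
\end{aligned}\tag{1.1}
$$

and

$$
\begin{aligned}
y_n&=x_n-\tfrac23A_n^{-1}F(x_n),\\
z_n&=x_n-\left[\tfrac58I+\tfrac38(B_n^{-1}A_n)^2\right]A_n^{-1}F(x_n),\\
x_{n+1}&=z_n-\left[-\tfrac94I+\tfrac{15}8B_n^{-1}A_n+\tfrac{11}8A_n^{-1}B_n\right]B_n^{-1}F(z_n).
\end{aligned}\tag{1.2}
$$

The third goes back to [8]:

$$
\begin{aligned}
y_n&=x_n-\gamma A_n^{-1}F(x_n),\\
z_n&=x_n-\left[\tfrac{23}8I-3A_n^{-1}B_n+\tfrac98(A_n^{-1}B_n)^2\right]A_n^{-1}F(x_n),\\
x_{n+1}&=z_n-\left[\tfrac52I-\tfrac32A_n^{-1}B_n\right]A_n^{-1}F(z_n).
\end{aligned}\tag{1.3}
$$

We allow both $\gamma=1$, as in [1], and Jarratt's value $\gamma=\frac23$. The iterations seek a root $\alpha$ of

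$$F(x)=0,\tag{1.4}$$

where $F$ maps an open convex subset $\Omega$ of a nonzero Banach space $\mathcal E_1$ into a Banach space $\mathcal E_2$.

The original analyses of these methods rely on higher derivatives. Argyros and George [1, Theorems 2.1 and 2.2] gave convergence balls, error bounds and a uniqueness set using conditions on $F'$ alone. Such conditions admit equations like the following.

**Example 1.1.** On $\Omega=\mathbb R$, let $F(x)=x+\frac23x|x|^{1/2}$. Then $F'(x)=1+|x|^{1/2}$, so $F$ has no second derivative at its root $\alpha=0$.

General three-step schemes are studied in [2, 10], and further comparisons of sixth order methods appear in [3, 4]. The closest earlier work is [1] itself, which contains the only earlier proof of its main theorem known to us. That proof compares each substep with a Newton step and expands the difference separately. For the last substep, this introduces $F'(z_n)^{-1}$, an operator that none of the methods uses.

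We avoid that detour. The linearization error of $F$ on the segment from $\alpha$ to $u$ has the same bound whichever endpoint supplies the derivative. This gives one inequality, (2.10) below. We apply it at the endpoint $x_n$ for the first two substeps and at the endpoint $\alpha$ for the third.

The ingredients are classical. Bounding a perturbed Newton step by the Newton error plus a perturbation term is standard; see [1] and Lemma 13 in the arXiv version of [6]. Linearizing at the solution is familiar from Ostrowski's theory of points of attraction [9, Chapter 10] and from inexact Newton methods [5]. Our contribution is the observation that combining the two gives the explicit bounds of [1] with very little computation. No result of these papers is used in the proofs.

Section 2 contains the theorems and proofs, Section 3 two examples, and Section 4 the conclusion.

## 2. Local convergence

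We begin with the scalar functions of [1]. Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\omega_0(0)=0$. Assume that $\omega_0(t)=1$ has a least positive root $\rho_0$. Let $\omega,\omega_1:[0,\rho_0)\to[0,\infty)$ be continuous and nondecreasing, with $\omega(0)=0$ and $\omega_1(0)<3$. Put

$$
W(t)=\int_0^1\omega((1-\theta)t)\,d\theta=\int_0^1\omega(\theta t)\,d\theta,\qquad M(t)=\int_0^1\omega_1(\theta t)\,d\theta.\tag{2.1}
$$

The abbreviations $a,b,c,p,q,k,s$ below all depend on $t$. With $a=\omega_0(t)$, set

$$g_1(t)=\frac{W(t)+\frac13M(t)}{1-a}.\tag{2.2}$$

With $b=\omega_0(g_1(t)t)$, $p=\dfrac{a+b}{1-a}$ and $q=\dfrac{a+b}{1-b}$, set

$$g_2(t)=\frac{W(t)+\frac18(9q+3p)M(t)}{1-a}.\tag{2.3}$$

With $s=g_2(t)t$, $c=\omega_0(s)$ and $k=\frac18(15q+11p)$, set

$$g_3(t)=\frac{W(s)}{1-c}+\left(k+\frac{b+c}{1-c}\right)\frac{M(s)}{1-b}.\tag{2.4}$$

Let $R\in(0,\rho_0]$ be any number such that

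$$g_i(t)<1\qquad(0\le t<R,\quad i=1,2,3).\tag{2.5}$$

Read in the order $i=1,2,3$, these inequalities give $b,c\le a<1$, so all the formulas make sense. The radius in [1] is the first point at which some $g_i$ equals $1$. It satisfies (2.5), since the $g_i$ are continuous and $g_i(0)<1$.

Write $U$ and $\bar U$ for open and closed balls. The conditions (A) of [1] are as follows.

**(a1)** $F$ is continuously Fréchet differentiable, $\alpha\in\Omega$, $F(\alpha)=0$, and $F'(\alpha)$ has a bounded inverse.

**(a2)** For $x\in\Omega$,
$$\|F'(\alpha)^{-1}(F'(x)-F'(\alpha))\|\le\omega_0(\|x-\alpha\|).$$

**(a3)** For $x,y\in\Omega_0:=\Omega\cap U(\alpha,\rho_0)$ with $\|y-x\|<\rho_0$,
$$\|F'(\alpha)^{-1}(F'(y)-F'(x))\|\le\omega(\|y-x\|),\qquad \|F'(\alpha)^{-1}F'(x)\|\le\omega_1(\|x-\alpha\|).$$

**(a4)** $R$ satisfies (2.5), and $\bar U(\alpha,R)\subset\Omega$.

**(a5)** $\int_0^1\omega_0(\theta R^*)\,d\theta<1$ for some $R^*\ge R$. Put $\Omega_1=\Omega\cap\bar U(\alpha,R^*)$.

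**Theorem 2.1** ([1, Theorem 2.1]). *Assume (A), and let $x_0\in U(\alpha,R)$. Then the iterates of (1.1) exist, lie in $U(\alpha,R)$ and tend to $\alpha$. With $t_n=\|x_n-\alpha\|$, we have for all $n\ge0$*

$$\|y_n-\alpha\|\le g_1(t_n)t_n\le t_n<R,\tag{2.6}$$

$$\|z_n-\alpha\|\le g_2(t_n)t_n\le t_n,\tag{2.7}$$

$$\|x_{n+1}-\alpha\|\le g_3(t_n)t_n\le t_n.\tag{2.8}$$

*Equation (1.4) has no root in $\Omega_1$ other than $\alpha$.*

**Proof.** Replacing $F$ by $u\mapsto F'(\alpha)^{-1}F(\alpha+u)$ preserves (A) and only translates the iterates. So assume $\alpha=0$ and $F'(0)=I$. By (a2) and the Neumann series, $F'(v)$ is invertible for $\|v\|<R$, with

$$\|F'(v)^{-1}\|\le\frac1{1-\omega_0(\|v\|)}.\tag{2.9}$$

*The basic inequality.* Let $\|u\|\le r<R$, and let $v$ be either $u$ or $0$. Since $F(u)=\int_0^1F'(\theta u)u\,d\theta$, condition (a3) and (2.1) give

$$\|F'(v)u-F(u)\|\le W(r)\|u\|,\qquad\|F(u)\|\le M(r)\|u\|.$$

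For any bounded linear operator $H$ on $\mathcal E_1$, adding and subtracting $F'(v)^{-1}F(u)$ therefore yields

$$\|u-HF'(v)^{-1}F(u)\|\le\frac{W(r)+\|I-H\|\,M(r)}{1-\omega_0(\|v\|)}\,\|u\|.\tag{2.10}$$

*One iteration.* Let $\|x\|\le t<R$, and write $y,z,x^+$ for the three substeps from $x$. Inequality (2.10) with $u=v=x$, $r=t$ and $H=\frac23I$ gives $\|y\|\le g_1(t)\|x\|$. Hence $A=F'(x)$ and $B=F'(y)$ are invertible, with $\|A-I\|\le a$ and $\|B-I\|\le b$. Thus $\|A-B\|\le a+b$, and by (2.9)

$$\|A^{-1}B-I\|\le p,\qquad\|B^{-1}A-I\|\le q.\tag{2.11}$$

Let $H_2$ and $H_3$ be the brackets in the second and third substeps. In each bracket the coefficients sum to $1$, so (2.11) gives

$$\|I-H_2\|\le\tfrac18(9q+3p),\qquad\|I-H_3\|\le k.$$

Now (2.10) with $u=v=x$, $r=t$ and $H=H_2$ gives $\|z\|\le g_2(t)\|x\|\le s<R$.

For the last substep take $u=z$, $v=0$, $r=s$ and $H=H_3B^{-1}$. Since $\|I-H\|=\|(B-H_3)B^{-1}\|\le(k+b)/(1-b)$, we get

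$$\|x^+\|\le\left(W(s)+(k+b)\frac{M(s)}{1-b}\right)\|z\|\le g_3(t)\|x\|.\tag{2.12}$$

The last inequality follows from (2.4), $0\le c<1$ and $\|z\|\le\|x\|$.

*Convergence.* Taking $x=x_n$ and $t=t_n$ shows by induction that the iterates exist and satisfy (2.6)–(2.8). In particular $t_n\le t_0$, so we may also take $t=t_0$ at every step. This gives $t_n\le g_3(t_0)^nt_0\to0$.

*Uniqueness.* If $u\in\Omega_1$ and $F(u)=0$, then convexity of $\Omega$ and (a2) give

$$\|u\|=\left\|\int_0^1(I-F'(\theta u))u\,d\theta\right\|\le\|u\|\int_0^1\omega_0(\theta R^*)\,d\theta.$$

By (a5), $u=0$. □

**Remark 2.1.** The proof in [1] uses three error representations, two auxiliary operator identities and three chains of norm estimates [1, (2.13)–(2.18)]. Inequalities (2.10) and (2.11) replace them all. For the first two substeps this is a condensed form of the same estimate. For the third, the Newton step at $z_n$, the inverse of $F'(z_n)$ and its comparison with $F'(y_n)^{-1}$ are no longer needed.

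The bound also improves. By (2.12), Theorem 2.1 remains true if $g_3$ is replaced, in both (2.5) and (2.8), by

$$h(t)=\left(W(s)+(k+b)\frac{M(s)}{1-b}\right)g_2(t).\tag{2.13}$$

We have $h\le g_2g_3\le g_3$ wherever $g_1,g_2<1$. So the intermediate bound $g_2g_3$, implicit in [1, (2.18)], is covered as well.

**Remark 2.2.** We have corrected some misprints of [1].

- The bracket in the last line of (1.1) is restored according to [1, (2.17)].
- An integral sign in $g_1$ and a plus sign in $g_3$ are restored according to [1, (2.14), (2.18)].
- In (2.6)–(2.8), $x_n$ replaces the printed $x$.
- The last line of (1.3) is printed in [1] with $F(x_n)$, whereas [1, (2.25)] uses $F(z_n)$. This correction is necessary: for $F(x)=x$, the printed version gives $x_{n+1}=-x_n$.

We turn to the other two methods, again using the functions of [1]. The function $g_1$ is unchanged, and $s$ and $c$ are formed from the new $g_2$. For method (1.2), keep formula (2.4) for $g_3$ and take

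$$g_2(t)=\frac{W(t)+\frac38\left(q^2+\frac{2q}{1-b}\right)M(t)}{1-a}.\tag{2.14}$$

For method (1.3), take

$$
\begin{aligned}
g_2(t)&=\frac{W(t)}{1-a}+\frac{15}8p+\frac98\,\frac{\omega_1(g_1(t)t)\,p\,M(t)}{(1-a)^2},\\
g_3(t)&=\frac{W(t)+\frac32pM(s)}{1-a}\,g_2(t).
\end{aligned}\tag{2.15}
$$

**Theorem 2.2** ([1, Theorem 2.2]). *Consider method (1.2) with (2.14), or method (1.3) with (2.15) and $\gamma\in\{\frac23,1\}$. If (A) holds for the corresponding functions $g_i$, then every assertion of Theorem 2.1 holds for that method.*

**Proof.** Normalize $F$ as before, and let $\|x\|\le t<R$. Since $|1-\gamma|\le\frac13$, the bound on $y$ and (2.11) are unchanged. It suffices to bound $z$ and $x^+$, because convergence and uniqueness then follow exactly as above.

For (1.2), put $D=B^{-1}A-I$. Then $H_2=I+\frac38(D^2+2D)$, so $\|I-H_2\|\le\frac38(q^2+2q)$. By (2.10), $\|z\|\le g_2(t)\|x\|$. The last substep is that of (1.1), so (2.12) applies.

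For (1.3), put $D=A^{-1}B-I$, so that $H_2=I-\frac34D+\frac98D^2$. Condition (a3) at $\alpha$ gives $\omega_1\ge1$, and hence $M\ge1$. Thus $3p\le g_2(t)<1$ by (2.15), and

$$\|I-H_2\|\le\tfrac34p+\tfrac98p^2\le\tfrac98p.$$

By (2.10), $\|z\|\le g_2(t)\|x\|$. The last substep is $x^+=z-HF(z)$, where $H=\frac52A^{-1}-\frac32A^{-1}BA^{-1}$. We have

$$A(I-H)A=(A-I)^2-\tfrac12(A-I)+\tfrac32(B-I).$$

Since $a<1$, this gives

$$\|I-H\|\le\frac{a^2+\frac12a+\frac32b}{(1-a)^2}\le\frac{3p}{2(1-a)}.$$

Apply (2.10) with $u=z$, $v=0$ and $r=s$. As $W(s)\le W(t)/(1-a)$, we obtain $\|x^+\|\le g_3(t)\|x\|$. □

**Remark 2.3.** The representation [1, (2.25)] for method (1.3) omits the term $(F'(z_n)^{-1}-F'(x_n)^{-1})F(z_n)$. The proof above shows that the bound $g_3$ stated there is nevertheless valid.

## 3. Numerical examples

We illustrate Remark 2.1 for method (1.1). The functions $g_i$ and $h$ are built from nonnegative nondecreasing functions by sums, products, compositions and the map $\tau\mapsto1/(1-\tau)$ on $[0,1)$. They are therefore nondecreasing, and a radius can be checked by evaluating them at one point. Function values are rounded to three decimals.

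**Example 3.1** ([1, Example 3.2]). On the open unit ball of $C[0,1]$, let

$$F(\varphi)(\xi)=\varphi(\xi)-5\int_0^1\xi\theta\,\varphi(\theta)^3\,d\theta.$$

Here $\alpha=0$, $F'(0)=I$ and $\|F'(\varphi)-F'(\psi)\|\le7.5\|\varphi^2-\psi^2\|$. We may take $\omega_0(t)=7.5t$, $\omega(t)=15t$ and $\omega_1(t)=2$.

| $t$ | $g_1(t)$ | $g_2(t)$ | $g_3(t)$ | $h(t)$ |
|---|---|---|---|---|
| 0.0080 | 0.773 | 0.421 | 0.945 | 0.374 |
| 0.0088 | 0.784 | 0.471 | 1.069 | 0.470 |
| 0.0116 | 0.825 | 0.660 | 1.563 | 0.936 |

The largest radius allowed by (2.5) lies between $0.0080$ and $0.0088$. With $h$ in place of $g_3$, the radius $0.0116$ is admissible. The value $0.0159\ldots$ listed in [1] does not satisfy (2.5), so our comparison is with the formulas of that paper.

**Example 3.2.** For Example 1.1, take $\omega_0(t)=\omega(t)=\sqrt t$ and $\omega_1(t)=1+\sqrt t$. At $t=0.0225$,

$$g_1\approx0.549,\qquad g_2\approx0.694,\qquad g_3\approx1.610,\qquad h\approx0.976.$$

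By Remark 2.1, method (1.1) converges to $0$ whenever $|x_0|<0.0225$. The function $g_3$ does not certify this radius.

## 4. Conclusion

Under conditions (A), the convergence balls and error bounds of [1] for methods (1.1)–(1.3) follow from inequality (2.10) and elementary bounds on the operator weights. Linearizing the last substep at the solution removes $F'(z_n)$ from the analysis. It also gives the bound $h\le g_3$ for method (1.1) and justifies the stated bound for method (1.3).
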